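# A Short Convergence Proof for Ratio Consensus with Bounded Delays in Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio consensus (push-sum) lets the nodes of a directed network compute the average of their initial values by running two copies of a linear iteration and dividing the results. Hadjicostis and Charalambous showed that, on a strongly connected digraph with column stochastic weights that are positive on all links and self-links, the ratios converge to the exact average under arbitrary bounded link delays shared by the two copies. The proofs of this theorem that we know enlarge the network with virtual nodes and then use the ergodicity of products of stochastic matrices. We give a short, self-contained proof that does neither. It rests on one estimate: once a run of the iteration stays nonnegative, every node soon holds at least a fixed fraction of the initial sum, and at most all of it. Convergence, the value of the limit and a geometric rate then follow in a single induction. The proof also covers changing digraphs that are jointly strongly connected over intervals of bounded length, provided that delays are bounded and weights are bounded away from zero.

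## I. INTRODUCTION

Many tasks in distributed estimation and control require the components of a network to agree on the average of their initial values using only local communication. This is the *average consensus* problem. When links are directed, a standard solution is *ratio consensus*, or *push-sum* [2], [3]. Every node repeatedly divides two quantities among itself and its out-neighbors, adds up what it receives, and uses the ratio of the two quantities as its estimate.

In practice, messages may arrive late and out of order. Hadjicostis and Charalambous [1, Theorem 2] proved that, on a strongly connected digraph, bounded delays do not change the limit of the ratios. Their proof represents delayed messages by virtual nodes and shows that products of the resulting matrices are stochastic, indecomposable and aperiodic. It then bounds certain rows of these products from below, applies a theorem of Wolfowitz [4], and estimates a quotient of perturbed sums.

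Other treatments keep the augmented network. Tsianos and Rabbat [5] and Assran and Rabbat [6] obtain geometric rates from coefficients of ergodicity, and augmentation also underlies the analyses of asynchronous or unreliable networks in [7]–[9]. A second approach rescales the iteration so that the ratios evolve by row stochastic matrices [10]. It needs a lower bound on the denominators, a contraction lemma for stochastic matrices, and a separate identification of the limit. With buffers, it must also handle virtual nodes whose denominators vanish. Prakash *et al.* [11] work directly with the delayed iteration and prove that the extreme ratios over a time window are monotone, but they take convergence itself from [1].

The closest argument to ours is that of Gerencsér and Hendrickx [12, proof of Theorem 3], for randomized gossip with message losses and no delays. They subtract a multiple of the denominators to make the numerators nonnegative, and propagate a lower bound from the node with the largest denominator along a broadcast tree. This contracts the spread of the ratios. We use the same subtraction and a similar propagation. Other ingredients are also classical. Time windows are used for delayed row stochastic iterations in [13, Ch. 7]. Deriving contraction from a lower bound on nonnegative solutions is Doeblin's idea for Markov chains (see [14, Theorem 4.9], and [15] for the related relative error called separation). It is also how Harnack's inequality yields decay of oscillations [16].

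In this paper we combine these ideas with conservation of mass to prove the theorem of [1] directly on the original nodes. We measure the error from the true average, in multiples of the denominator. The nonnegative sequences that arise then have a known sum, and the only quantitative fact needed about the denominators is that they never exceed the number of nodes. No augmented network, matrix product or external result is used. The contribution is the proof; the theorem and the existence of a geometric rate are already known.

Section II fixes notation, and Section III describes the communication model. Section IV proves the theorem for a fixed digraph. Section V extends the proof to changing digraphs, and Section VI concludes.

## II. NOTATION AND PRELIMINARIES

### A. Notation

A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{v_1,\dots,v_n\}$, $n\ge2$, and no self-loops. As in [1], $(v_j,v_i)\in\mathcal E$ means that $v_i$ can transmit to $v_j$. The in-neighbors and out-neighbors of $v_j$ form the sets $\mathcal N_j^-$ and $\mathcal N_j^+$. The digraph is *strongly connected* if every node has a directed path to every other node. Time steps are nonnegative integers, vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

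### B. Ratio Consensus

Node $v_i$ holds a state $x_i[s]\in\mathbb R$ at step $s$. It sends the *message* $p_{ji}x_i[s]$ to each $v_j\in\mathcal N_i^+\cup\{v_i\}$, where the weights $p_{ji}$ are positive and sum to one over these recipients. The share that a node keeps thus counts as a *self-message*. The update rule is

$$
x_j[k+1]=\text{the sum of the messages delivered to } v_j \text{ at step } k. \tag{1}
$$

Ratio consensus runs two copies $y$ and $z$ of this iteration, from $y[0]=y_0\in\mathbb R^n$ and $z[0]=\mathbf 1$. The estimate at $v_j$ and its target are

$$
\mu_j[k]=\frac{y_j[k]}{z_j[k]},\qquad \mu^*=\frac1n\sum_{i}y_0(i).
$$

## III. MODELING DELAYS AND SWITCHING

### A. Modeling Delays

The message sent from $v_i$ to $v_j$ at step $s$ is delivered at step $s+\tau_{ji}[s]$, where $\tau_{ji}[s]\ge0$ is an integer. Self-messages are not delayed, and nothing is sent before step $0$. Rule (1) then becomes the protocol of [1]:

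$$
x_j[k+1]=p_{jj}x_j[k]+\sum_{v_i\in\mathcal N_j^-}\ \sum_{\substack{s\ge0\\ s+\tau_{ji}[s]=k}}p_{ji}x_i[s].
$$

The copies $y$ and $z$ experience the same delays. We fix an arbitrary realization of the delays, call any solution $x$ of (1) a *trajectory*, and write $\Sigma_x=\sum_i x_i[0]$.

Linear combinations of trajectories are trajectories, and a trajectory that starts nonnegative stays nonnegative. Since self-weights are positive, $z_j[k]>0$, so the ratios are well defined.

### B. Modeling Switching

When the topology changes, $\mathcal G[k]=(\mathcal V,\mathcal E[k])$ consists of the links that carry the messages sent at step $k$, and the weights $p_{ji}[k]$ depend on $k$.

Following [1, Section V], we also let a node address a share of its state to a former out-neighbor because it has not yet learned that the link is gone. The node adds this share back to its own state when it finds out. We regard such a *returned message* as delivered to its sender after a delay.

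Rule (1) is unchanged. The digraphs, weights and deliveries are the same for all trajectories, so the observations above still hold.

## IV. HANDLING DELAYS IN A FIXED DIGRAPH

**Assumptions 1.**

- **(A1)** The digraph is strongly connected. The weight $p_{ji}$ is positive if $j=i$ or $(v_j,v_i)\in\mathcal E$, and zero otherwise. For every $i$, $\sum_j p_{ji}=1$.
- **(A2)** There is an integer $\bar\tau$ such that $0\le\tau_{ji}[k]\le\bar\tau$ on all links at all steps, and $\tau_{jj}[k]=0$.

Let $\alpha$ be the smallest positive weight, let $L=(n-1)(\bar\tau+1)$, and put

$$
T=L+2\bar\tau,\qquad \gamma=\frac{\alpha^{T}}{n(\bar\tau+1)}\in(0,1). \tag{2}
$$

The following is [1, Theorem 2], with an explicit rate.

**Theorem 1.** *Under (A1) and (A2), for every $y_0\in\mathbb R^n$, every node $v_j$ and every $k\ge0$,*

$$
|\mu_j[k]-\mu^*|\le(1-\gamma)^{\lfloor k/T\rfloor}\max_i|y_0(i)-\mu^*|. \tag{3}
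$$

*In particular, $\mu_j[k]\to\mu^*$ as $k\to\infty$.*

The proof uses one estimate on nonnegative trajectories.

**Proposition 1.** *Assume (A1) and (A2). If a trajectory satisfies $x[s]\ge0$ for all $s\ge k_0$, then*

$$
\gamma\,\Sigma_x\le x_j[k]\le\Sigma_x\qquad\text{for all } v_j\in\mathcal V \text{ and } k\ge k_0+T.
$$

*Proof of Proposition 1.* (i) *Conservation.* The messages sent at steps $0,\dots,t$ add up to $\sum_{s=0}^t\sum_i x_i[s]$, because each node's weights sum to one. By (1), those delivered before step $t$ add up to $\sum_{s=1}^t\sum_i x_i[s]$. The remaining ones therefore add up to $\Sigma_x$. They include every message sent at step $t$, and none sent before step $t-\bar\tau$. For $t\ge k_0+\bar\tau$, nonnegativity thus gives

$$
\sum_i x_i[t]\ \le\ \Sigma_x\ \le\ \sum_{s=t-\bar\tau}^{t}\sum_i x_i[s]. \tag{4}
$$

Taking $t=k$ proves the upper bound.

(ii) *Reachability.* Say that a message sent by $v_i$ at step $s$ and delivered to $v_j$ at step $t$ *leads from $(i,s)$ to $(j,t+1)$*. A *chain* is a sequence of messages, each starting where the previous one ends. Then

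$$
\text{for all } i,j \text{ and all } k\ge s+L,\ \text{ some chain leads from } (i,s) \text{ to } (j,k). \tag{5}
$$

Indeed, follow a path of at most $n-1$ links from $v_i$ to $v_j$. Each link takes at most $\bar\tau+1$ steps, and self-messages at $v_j$ fill the remaining time.

(iii) *Lower bound.* Apply (4) with $t=k-L\ge k_0+2\bar\tau$. One of the $n(\bar\tau+1)$ terms on its right side satisfies

$$
x_i[s]\ge\frac{\Sigma_x}{n(\bar\tau+1)},\qquad\text{where } s\ge k_0+\bar\tau \text{ and } L\le k-s\le T.
$$

By (5), a chain leads from $(i,s)$ to $(j,k)$, and it has at most $k-s\le T$ messages. Every message delivered at step $s$ or later was sent at step $k_0$ or later, so it is nonnegative. Hence, by (1), each state along the chain is at least $\alpha$ times the preceding one. It follows that $x_j[k]\ge\alpha^{T}x_i[s]\ge\gamma\Sigma_x$. ∎

*Proof of Theorem 1.* The trajectory $w=y-\mu^*z$ has $\Sigma_w=0$. Put $\rho_q=(1-\gamma)^q\max_i|w_i[0]|$. We prove by induction on $q$ that, for both signs,

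$$
\rho_q\,z[k]\pm w[k]\ge0\qquad\text{for all } k\ge qT. \tag{6}
$$

For $q=0$ this holds at step $0$, and therefore at every step.

Assume (6) for $q$. Apply the lower bound of Proposition 1 to the trajectory $\rho_qz\pm w$, whose initial sum is $\rho_qn$, and the upper bound to $z$, whose initial sum is $n$. For $k\ge(q+1)T$ we obtain

$$
\rho_q\,z_j[k]\pm w_j[k]\ \ge\ \gamma\rho_q\,n\ \ge\ \gamma\rho_q\,z_j[k]. \tag{7}
$$

Subtracting $\gamma\rho_qz_j[k]$ gives (6) for $q+1$.

Finally, take $q=\lfloor k/T\rfloor$ and divide the $j$th entry of (6) by $z_j[k]>0$. This is (3). ∎

**Remark 1.** Proposition 1 plays the role of two facts that the matrix proofs also establish: the augmented matrices are column stochastic, and their long products have positive rows. Those proofs must first construct the matrices, and must afterwards invoke an ergodicity or contraction result, bound the denominators from below, and pass to the limit of the ratios. Here there is nothing to construct, and inequality (7) replaces all of the later steps. We have not tried to optimize $\gamma$.

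## V. HANDLING CHANGING INTERCONNECTIONS

Connectivity entered the proof only through (5), so this is the only statement to check again in the model of Section III-B.

**Assumptions 2.**

- **(B1)** At every step, the weights that a node assigns to its messages, including its self-message, sum to one and are each at least a fixed $\alpha>0$.
- **(B2)** Self-messages are not delayed. Every other message is delivered exactly once, to its addressee or back to its sender, with delay at most $\bar\tau$.
- **(B3)** There are an integer $\ell$ and times $0=t_0<t_1<\cdots$ with $t_{m+1}-t_m\le\ell$ such that, for every $m$, the union of $\mathcal G[t_m],\dots,\mathcal G[t_{m+1}-1]$ is strongly connected.

The equal weights used in [1] satisfy (B1) with $\alpha=1/n$. If transmissions and acknowledgements have different delay bounds, $\bar\tau$ is the larger one.

**Theorem 2.** *Under (B1)–(B3), the bound (3) holds with $T$ and $\gamma$ given by (2) for $L=(n-1)(2\ell+\bar\tau)$. In particular, $\mu_j[k]\to\mu^*$ at every node.*

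*Proof.* Fix $(i,s)$. Let $R[s]=\{v_i\}$, and for $t>s$ let $R[t]$ be the set of nodes $v_j$ such that a chain leads from $(i,s)$ to $(j,t)$. Self-messages give $R[t]\subseteq R[t+1]$.

Suppose that $R[t]\ne\mathcal V$. The steps $t,\dots,t+2\ell-1$ contain a whole interval from (B3). At one of these steps, a link therefore carries a message from a node of $R[t]$ to a node outside $R[t]$. By (B2), the recipient belongs to $R[t+2\ell+\bar\tau]$.

After at most $n-1$ such enlargements the set is $\mathcal V$, which proves (5). Parts (i) and (iii) of the proof of Proposition 1, and the proof of Theorem 1, now apply unchanged. ∎

**Remark 2.** Theorem 2 contains Lemmas 2 and 3 of [1], as well as the delayed-acknowledgement variant described there. We read Lemma 3 with the same delayed iteration for $y$ and $z$, as in the example that illustrates it. Its printed statement refers to the delay-free iteration for $z$, which is evidently a misprint. Indeed, take two nodes with all weights $1/2$, both link delays equal to $1$, and $y_0=\mathbf 1$. Then $y_j[k]\to2/3$, whereas the delay-free $z_j[k]$ equals $1$.

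## VI. CONCLUSIONS

We have given a direct proof that ratio consensus with positive column stochastic weights reaches the exact average, at a geometric rate, on a strongly connected digraph with bounded delays. The proof consists of a two-sided bound for nonnegative trajectories and one induction. Changing digraphs require only a different reachability time, provided that weights stay bounded away from zero, delays are bounded, and the digraphs are jointly strongly connected over intervals of bounded length.
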